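# The Relative Expressiveness of Modal Logics Defined by Finite Languages Is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A finite language $L$ defines a modal operator $\Box_L$, which quantifies over the ends of all paths with label in $L$. We construct a bimodal logic with finitely many such operators for which it is undecidable whether one further operator increases the expressive power. When it does not, eliminating $i$ nested occurrences of the new operator can require size $b^i$, where the base $b$ has no computable bound in terms of $L$. If the words within each language have equal length, then comparing logics with finitely many operators is decidable, and we show that it is TOWER-complete.

## Introduction

The choice of operators in a modal logic determines both what can be said and how briefly. Exponential gaps in formula size are known for epistemic operators [FHIK13], spatial operators [FI17] and bi-implication [BKS25]. Schnoor [Sch14] showed that the expressiveness and succinctness relations between modal logics can realize every countable partial order. He used two families of operators. For one-step operators, which are given by Boolean functions, he found a simple criterion: an operator is expressible exactly when it is a disjunction of available ones. For operators $\Box_L$ given by languages of paths, he treated the alternation languages and asked for a complete characterization.

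This leaves two natural ways to improve his results. Is there a criterion for expressibility that covers all finite languages? And how far can his lower bounds, which have the form $b^i$ with $b\le 2$ for $i$ nested operators, be raised?

One might expect $\Box_L$ to be expressible exactly when $L$ is a finite union of concatenations of available languages. This is false. For $L=\{ac,ad,bc,be\}$ we have
$$\Diamond_Lp\ \equiv\ \Diamond_{\{ad\}}p\vee\Diamond_{\{be\}}p\vee\Diamond_{\{a,b\}}\big(\Diamond_{\{c,d\}}p\wedge\Diamond_{\{c,e\}}p\big),$$
although every concatenation of the five languages on the right that contains $ac$ also contains a word outside $L$. We show that no decidable criterion works. Our results hold for two accessibility relations and finitely many operators.

1. There is a fixed logic, whose languages have at most three words each, in which expressibility of $\Box_L$ for finite $L$ is undecidable.
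2. In the same logic, the optimal base $b$ for an expressible operator $\Box_L$ has no computable bound in terms of $L$. Since a translation of exponential size always exists, the base is the only thing that can grow.
3. For *length-uniform* languages, the class to which the alternation languages belong, expressibility is decidable but TOWER-complete. Shortest definitions have no elementary size bound.

Expressibility between fragments of modal logics goes back to Kuznetsov and Raţă. The survey [BCGM26] reports undecidability results over transitive frames and notes that little is known without transitivity. Our results concern the class of all bimodal frames.

The closest earlier result is in database theory. Głuch, Marcinkowski and Ostropolski-Nalewaja [GMO19] proved it undecidable whether the binary relations given by some finite path languages *determine* the relation given by another. Determinacy differs from modal expressibility. Paths of lengths 3 and 4 determine paths of length 5 [Afr11], but $\Box^3$ and $\Box^4$ cannot express $\Box^5$, since they never reach the end of a path of length 5. Three of our devices have counterparts in [GMO19]: two versions of each letter, ill-formed words placed in the target language, and shortcut edges. Here they yield explicit modal definitions in a fixed logic, together with a size lower bound that multiplies under nesting. That bound counts leaves, in the spirit of Schnoor's pigeonhole technique. The TOWER-hardness proof uses Stockmeyer's nested counters [Sto74]. It checks two independently running counters against each other, an idea taken from Genest, Gimbert, Muscholl and Walukiewicz [GGMW13].

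Section 1 fixes notation and Section 2 states the main results. Section 3 presents the construction common to both lower bounds. Sections 4 and 5 apply it to finite and to length-uniform languages, and Section 6 concludes. The proofs are in the appendix.

## 1 Preliminaries

A *frame* over a finite alphabet $\Sigma$ is a set of worlds with an accessibility relation for each letter. A *model* adds a propositional assignment. A world $y$ is a *$u$-successor* of $x$ if a path labelled $u$ leads from $x$ to $y$. It is an *$L$-successor* if this holds for some $u\in L$. The formula $\Box_L\varphi$ holds at $x$ if $\varphi$ holds at all $L$-successors of $x$.

For a set $\mathcal K$ of languages, the logic $\mathsf{ML}^{\mathcal K}$ has the grammar
$$\varphi::=p\mid\neg\varphi\mid\varphi\vee\varphi\mid\Box_K\varphi\qquad(K\in\mathcal K),$$
where $p$ ranges over variables. We use $\Diamond_K,\wedge,\to,\top,\bot$ as abbreviations. The size $|\varphi|$ is the number of nodes of the syntax tree. A formula is *classical* if its operators are single letters. For a word $u=a_1\dots a_m$, we let $\Diamond_u$ abbreviate $\Diamond_{a_1}\cdots\Diamond_{a_m}$, and likewise $\Box_u$. We write $\mathrm{size}(L)$ for the total length of the words in $L$.

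The operator $\Box_L$ is *expressible* in $\mathsf{ML}^{\mathcal K}$ if some formula of this logic, called a *definition*, is equivalent to $\Box_Lp$. We may assume that a definition contains no variable other than $p$. As in [Sch14], $\mathsf{ML}^{\mathcal L}\le_{expr}\mathsf{ML}^{\mathcal K}$ means that every formula of the first logic has an equivalent in the second. By substitution, this holds exactly when each $\Box_L$ with $L\in\mathcal L$ is expressible. If the definitions have size at most $b\ge2$, then $\varphi$ has a translation of size at most $b^{|\varphi|}$.

A nonempty language is *length-uniform* if all its words have the same length. TOWER is the class of problems solvable in time bounded by a tower of exponentials of elementary height. Completeness refers to elementary reductions, and TOWER-hard problems are not elementary [Sch16].

## 2 Main Results

### 2.1 Finite Languages

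Our first theorem turns the running time of a Turing machine into the base of a succinctness gap. Inputs are natural numbers written in binary.

**Theorem 2.1.** *For every deterministic Turing machine $U$ there are a finite set $\mathcal K$ of languages over $\{1,2\}$, each with at most three words, and a computable sequence of finite languages $L_n\subseteq\{1,2\}^*$ with the following properties.*

1. *If $U$ does not halt on $n$, then $\Box_{L_n}$ is not expressible in $\mathsf{ML}^{\mathcal K}$.*
2. *If $U$ halts on $n$ after $t$ steps, then $\Box_{L_n}$ is expressible. For every $i\ge1$, a smallest $\mathsf{ML}^{\mathcal K}$-formula $\psi$ equivalent to $\Box_{L_n}^ip$ satisfies*
$$t^i\le|\psi|\le(n+t+2)^{O(i)},$$
*where the constant depends only on $U$.*

**Corollary 2.2.** *There is a finite set $\mathcal K$ of languages over $\{1,2\}$, each with at most three words, such that the following hold.*

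1. *The set of finite languages $L$ for which $\mathsf{ML}^{\mathcal K\cup\{L\}}$ and $\mathsf{ML}^{\mathcal K}$ are equally expressive is $\Sigma^0_1$-complete.*
2. *For every computable $f\colon\mathbb N\to\mathbb N$, this set contains an $L$ such that, for all $i\geq1$, every $\mathsf{ML}^{\mathcal K}$-formula equivalent to $\Box_L^ip$ has size at least $f(\mathrm{size}(L))^i$.*

Here $\mathcal K$ is fixed and $L$ varies. These roles cannot be exchanged.

**Proposition 2.3.** *Let all words of $L$ have length at most $d$, where $d\geq1$. Let $\mathcal K_d$ consist of those languages in $\mathcal K$ that have no longer word. If $\Box_L$ is expressible in $\mathsf{ML}^{\mathcal K}$, then it is expressible in $\mathsf{ML}^{\mathcal K_d}$.*

Over $\{1,2\}$ there are only finitely many possible sets $\mathcal K_d$. Hence the problem is decidable for each fixed finite $L$.

### 2.2 Length-Uniform Languages

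**Theorem 2.4.** *Deciding $\mathsf{ML}^{\mathcal L}\le_{expr}\mathsf{ML}^{\mathcal K}$, for explicitly listed finite sets $\mathcal L,\mathcal K$ of length-uniform languages over $\{1,2\}$, is TOWER-complete. Hardness holds already for $\mathcal L=\{L\}$. No elementary function of the input size bounds the size of a smallest definition of $\Box_L$ on the positive instances.*

## 3 Rules and Colours

A *rule* over an alphabet $\Delta$ has the form $u\to V$, where $u\in\Delta^+$ and $V\subseteq\Delta^+$ is finite and possibly empty. We write $u\to v$ for $u\to\{v\}$. A world *satisfies* the rule if each of its $u$-successors is a $V$-successor. A frame satisfies the rule if all its worlds do.

Given a finite set $C$ of rules, we build a logic whose models have red and green edges. The logic can follow edges regardless of colour, and it can notice a change of colour. However, it can tell a red model from its green copy only by finding a violation of $C$.

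### 3.1 The Logic

Let $s$ be a new letter. We call the letters of $\Delta\cup\{s\}$ *red*, and give each such letter $a$ a *green* copy $\bar a$. We also add an uncoloured letter $g$. For a red word $u$, let $\bar u$ be its green copy, and let $\hat u$ be the set of all its $2^{|u|}$ colourings. Both notations extend to languages. A word is *mixed* if it contains both colours.

**Definition 3.1.** The set $\mathcal K_C$ consists of $\{g\}$ and the languages
$$\hat a=\{a,\bar a\},\qquad\{a\bar b,\bar ab\},\qquad K_{u\to V}=\{u\}\cup V\cup\bar V,$$
for all $a,b\in\Delta\cup\{s\}$ and all rules $u\to V$ in $C$.

For $w\in\Delta^+$, a finite set $H\subseteq\Delta^+$ and a finite set $D\subseteq\mathbb N$ containing $|w|$, let
$$L(w,H,D)=\{sw\}\cup\widehat{sH}\cup X_D,$$
where $X_D$ consists of the mixed colourings of all words $sy$ with $y\in\Delta^*$ and $|y|\in D$.

The last two parts of $L(w,H,D)$ are easy to express. The difficulty is to accept $sw$ without accepting its green copy.

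### 3.2 Expressibility

A *$D$-instance* of a rule $u\to V$ in $C$ is a classical formula over $\Delta$ of the form
$$\Box_y\Big(\Diamond_u\theta\to\bigvee_{v\in V}\Diamond_v\theta\Big),\qquad y\in\Delta^*,$$
subject to one condition. In every model, each world satisfying $\theta$ must have a path to a $p$-world of some length $d$ with $|yu|+d\in D$. We call $y$ the *context*.

**Lemma 3.2.** *Suppose that $\Diamond_wp$ and the $D$-instances $\iota_1,\dots,\iota_m$ together imply $\bigvee_{h\in H}\Diamond_hp$. Then $\Box_L$ is expressible in $\mathsf{ML}^{\mathcal K_C}$ for $L=L(w,H,D)$. For fixed $\Delta$ and $C$, it has a definition of size $O(\mathrm{size}(L)+\sum_j|\iota_j|)$.*

### 3.3 Inexpressibility

Let $G$ be a frame over $\Delta\cup\{s\}$. A *double* of $G$ is a model that contains disjoint red and green copies of $G$, such that:

- the two copies of each world agree on all variables and have the same $g$-successors;
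- apart from the copied edges, only $g$-edges start in these worlds.

The *trace* of a language $K\in\mathcal K_C$ other than $\{g\}$ is $\mathrm{tr}(K)=\{v\mid\bar v\in K\}$. The three kinds of coloured languages in Definition 3.1 have the traces $\{a\}$, $\emptyset$ and $V$.

**Lemma 3.3.** *Consider a double of $G$ and a world $y$ of $G$.*

1. *If $y$ satisfies $C$ and $K\in\mathcal K_C$ differs from $\{g\}$, then the $K$-successors of either copy of $y$ are the copies, in the same colour, of the $\mathrm{tr}(K)$-successors of $y$.*
2. *If $y$ and all worlds reachable from it satisfy $C$, then no $\mathsf{ML}^{\mathcal K_C}$-formula distinguishes the two copies of $y$.*

### 3.4 Two Letters Suffice

Extend an injective map $\kappa\colon\Sigma\to\{1,2\}^m$, with $m\geq1$, to words, languages and formulas.

**Lemma 3.4.** *Formulas $\varphi$ and $\psi$ are equivalent if and only if $\kappa(\varphi)$ and $\kappa(\psi)$ are.*

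The coding preserves formula size, the number of words in a language, and length-uniformity. We may therefore work over any finite alphabet.

## 4 Succinctness and Expressiveness for Finite Languages

### 4.1 The Operators

Fix $U$. We use the standard simulation of Turing machines by string rewriting [Pos47], in which a *step* with a rule $\ell\to r$ replaces a factor $\ell$ by $r$. It provides an alphabet $\Gamma$, a letter $h\in\Gamma$, a finite set $T$ of rules with $1\le|\ell|,|r|\le3$, and computable words $w_n\in\Gamma^+$ of length $O(\log(n+2))$, such that:

- **(T1)** Each word derivable from $w_n$ admits at most one step, counting both rule and position. The word $h$ admits none.
- **(T2)** The word $h$ is derivable from $w_n$ if and only if $U$ halts on $n$.
- **(T3)** If $U$ halts after $t$ steps, then this derivation has length polynomial in $|w_n|+t$, and at least $t$ of its steps replace a prefix.

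For (T3), simulate $U$ on one tape with end markers, and visit the left marker after each simulated step. Write the state immediately before the scanned symbol, so that every move away from the left marker replaces a prefix. At the end, the state absorbs the tape from left to right and turns into $h$.

Let $\Delta=\Gamma\cup\{c\}$ for a new letter $c$. Let $C$ consist of $T$ and the *shortcut rules*
$$a\to c,\qquad ac\to c,\qquad ca\to c\qquad(a\in\Gamma).$$
Writing $w=w_n$ and $D=\{1,\dots,|w|+7\}$, we put
$$\mathcal K=\mathcal K_C,\qquad L_n=L(w,\{h\},D)\cdot\{g\}.$$

A derivation may contain words far longer than $w$, whereas $D$-instances apply rules only on short paths. The shortcut rules close this gap. They place every world of a long path within one step of the start and within one step of a $p$-world.

**Lemma 4.1.** *If $h$ is derivable from $w$ in $m$ steps, then there are $D$-instances, of total size polynomial in $|w|+m$, that together with $\Diamond_wp$ imply $\Diamond_hp$.*

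### 4.2 Model Construction

Call $Q\subseteq\Gamma^*$ *closed* if it is closed under $T$-steps. Intersections of closed sets are closed, and so are their quotients $v^{-1}Q=\{z\mid vz\in Q\}$.

Let $P\subseteq\Gamma^*$ be such that $a^{-1}P$ is closed for all $a\in\Gamma$. The frame $G(P)$ has two worlds $o$ and $x$, and one world for each closed set. Its edges are as follows, where $Q,R$ are closed and $a\in\Gamma$:

- an $s$-edge from $o$ to $x$;
- an $a$-edge from $x$ to $R$ if $aR\subseteq P$;
- an $a$-edge from $Q$ to $R$ if $aR\subseteq Q$;
- $c$-edges from $x$ and from every $Q$ to every $R$.

For pointed models $A$ and $B$, we define a double $M(P,A,B)$ of $G(P)$ that also contains disjoint copies of $A$ and $B$. No variable holds in the two copies of $G(P)$. Both copies of a closed set $Q$ have a single $g$-successor. It is the root of $A$ if $\varepsilon\in Q$, and the root of $B$ otherwise. The copies of $o$ and $x$ have no $g$-successors. We denote the red copies of these two worlds by $o,x$ and the green ones by $\bar o,\bar x$.

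**Lemma 4.2.**

1. *All worlds of $G(P)$ other than $x$ satisfy $C$. The world $x$ satisfies the shortcut rules, and it satisfies all of $C$ if $P$ is closed.*
2. *If $w\in P$, $h\notin P$, $A\models\varphi$ and $B\not\models\varphi$, then $\Diamond_{L_n}\varphi$ holds at $o$ and fails at $\bar o$ in $M(P,A,B)$.*

### 4.3 Applications for Succinctness

In this section, each nonempty trace consists of a single word, with which we identify it. We put $\mathrm{tr}(\{g\})=g$. The *trace of a leaf* of an $\mathsf{ML}^{\mathcal K}$-formula is the concatenation of the traces of the operators above it, read from the root. A leaf below an operator with trace $\emptyset$ has no trace.

The next lemma shows that a definition needs a separate leaf for every step that replaces a prefix. Since the lemma can be iterated, the numbers of leaves multiply.

**Lemma 4.3.** *Let $w=u_0,u_1,\dots,u_m=h$ be a derivation in which the step from $u_k$ to $u_{k+1}$ replaces a prefix. Let $P_k=\{u_0,\dots,u_k\}$. Then $a^{-1}P_k$ is closed for all $a\in\Gamma$.*

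*Suppose further that every $\mathsf{ML}^{\mathcal K}$-formula distinguishing $A$ from $B$ has a leaf with trace $\sigma$. Then every $\mathsf{ML}^{\mathcal K}$-formula distinguishing $o$ from $\bar o$ in $M(P_k,A,B)$ has a leaf with trace $s\,u_{k+1}\,g\,\sigma$.*

## 5 Expressiveness for Length-Uniform Languages

A rule $u\to V$ is *length-preserving* if all words in $V$ have length $|u|$. If all rules in $C$ are length-preserving, then $L(w,\emptyset,\{|w|\})$ and all members of $\mathcal K_C$ are length-uniform.

**Lemma 5.1.** *Let $C$ consist of length-preserving rules, and let $L=L(w,\emptyset,\{|w|\})$. Then $\Box_L$ is expressible in $\mathsf{ML}^{\mathcal K_C}$ if and only if no frame satisfying $C$ contains a path labelled $w$.*

Only exponentially many words have length $|w|$. A frame, however, can contain many paths with the same label, and applying a rule to one part of a path leaves the worlds in the other parts unchanged. We use these worlds to store very large numbers.

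**Lemma 5.2.** *Given a finite set $C$ of length-preserving rules and a word $w$, it is TOWER-hard to decide whether some frame satisfying $C$ contains a path labelled $w$.*

The upper bound follows from a bound on modal depth.

**Lemma 5.3.** *Let $\mathcal K$ consist of length-uniform languages, and let all words in $L$ have length at most $d$. If $\Box_L$ is expressible in $\mathsf{ML}^{\mathcal K}$, then it has a definition with at most $d$ nested modal operators.*

## 6 Conclusion

Schnoor's expressiveness criterion for one-step operators has no decidable counterpart for finite languages, and no elementary one for length-uniform languages. For finite languages, the base of the exponential gap between equally expressive logics has no computable bound.

Our undecidability proof uses two accessibility relations and up to three words per available operator. We leave open whether one relation, or two words, would suffice.

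## Appendix: Proofs

### A.1 Proofs of Results in Section 3

**Proof of Lemma 3.2.** For a classical formula $\theta$, let $\hat\theta$ result from replacing each $\Box_a$ by $\Box_{\hat a}$. It says that $\theta$ holds when colours are forgotten. We write $\Diamond_{\hat y}$ for the corresponding sequence of diamonds. With an instance $\iota_j=\Box_y(\Diamond_u\theta\to\bigvee_{v\in V}\Diamond_v\theta)$ we associate the test
$$\chi_j=\Diamond_{\hat y}\Big(\Diamond_{K_{u\to V}}\hat\theta\wedge\neg\bigvee_{v\in V}\Diamond_{\hat v}\hat\theta\Big).$$
We claim that
$$\Diamond_Lp\ \equiv\ \Diamond_{X_D}p\ \vee\ \Diamond_{\widehat{sH}}p\ \vee\ \Diamond_{\hat s}\Big(\Diamond_{\hat w}p\wedge\bigvee_j\chi_j\Big).$$
Each word of $X_D$ lies in a subset of $X_D$ of the form $\hat y\{a\bar b,\bar ab\}\hat z$. So the right side can be written in $\mathsf{ML}^{\mathcal K_C}$ within the stated size, and the lemma follows from the claim by duality.

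Consider a world $o$. If one of the first two disjuncts holds at $o$, then both sides hold. Assume that both disjuncts fail. By the definition of $X_D$, we then have:

$(*)$ If an $s$-edge or $\bar s$-edge leads from $o$ to $x$, then every path over $\Delta\cup\bar\Delta$ from $x$ to a $p$-world, with length in $D$, has the colour of that edge throughout.

Suppose that $\Diamond_Lp$ holds at $o$. Then a red $s$-edge leads to a world $x$ satisfying $\Diamond_wp$. With colours forgotten, $x$ satisfies no $\Diamond_hp$ with $h\in H$, so some $\iota_j$ fails there. Thus $x$ has a $\hat y$-successor $x'$ such that $\hat\theta$ holds at some $\hat u$-successor of $x'$, but at no $\hat V$-successor of $x'$. Since $\iota_j$ is a $D$-instance, this $\hat y\hat u$-path extends to a path to a $p$-world with length in $D$. By $(*)$ it is red. Hence $\chi_j$ holds at $x$, and the third disjunct holds at $o$.

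Conversely, let $x$ and $\chi_j$ witness the third disjunct. The $K_{u\to V}$-successor given by $\chi_j$ is not a $\hat V$-successor, so it is reached along the red word $u$. Again the path extends to one covered by $(*)$, so the edge from $o$ to $x$ is red. As $|w|\in D$, the $\hat w$-path from $x$ to a $p$-world is also red. Hence $\Diamond_{sw}p$ holds at $o$. ∎

**Proof of Lemma 3.3.** From a green world, only the entirely green words of $K$ can be followed. From a red world, only the entirely red ones can. Up to colour, these two sets differ at most in the word $u$ of $K_{u\to V}$. This word contributes no further successor when the rule holds, which proves (1). Part (2) follows by induction on the formula, using (1) and the equality of $g$-successors. ∎

**Proof of Lemma 3.4.** Given a bimodal model, define an $a$-edge to be a $\kappa(a)$-path. Then $\varphi$ holds at a world of the resulting model exactly when $\kappa(\varphi)$ holds at that world of the given one.

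Conversely, given a model over $\Sigma$, replace each $a$-edge by a $\kappa(a)$-path with new inner worlds. The code words are distinct and equally long. So the $\kappa(u)$-successors of an old world are exactly its former $u$-successors, and the same correspondence holds at old worlds. Counterexamples to equivalence therefore transfer in both directions. ∎

### A.2 Proofs of Results in Section 4

**Proof of Lemma 4.1.** Call $\theta$ *anchored* if it implies $p\vee\Diamond_cp$. Any rule in $C$, anchored formula and context of length at most $|w|+3$ together give a $D$-instance. For $a\in\Gamma$ and $z\in\Gamma^*$, define
$$\pi_\varepsilon[\theta]=\theta,\qquad\pi_{az}[\theta]=\Diamond_cp\wedge\Diamond_a\pi_z[\theta],\qquad\pi_z=\pi_z[p].$$
Then $\pi_{yz}=\pi_y[\pi_z]$, and $\pi_z[\theta]$ is anchored whenever $\theta$ is. We need two facts about anchored $\theta$.

**(a)** Let $e\in\{\varepsilon,c\}$ and $z\in\Gamma^*$ with $|z|\le|w|+3$. Then $\Box_e(\Diamond_z\theta\to\pi_z[\theta])$ follows from the instances
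$$\Box_{ez'}(\Diamond_ap\to\Diamond_cp),\qquad\Box_{ez'}(\Diamond_{ac}p\to\Diamond_cp),$$
where $z'a$ ranges over the nonempty prefixes of $z$. Indeed, the last world of the $z$-path satisfies $p\vee\Diamond_cp$. Going backwards, the instances give $\Diamond_cp$ at each earlier world of this path.

**(b)** Let $y=a_1\dots a_k\in\Gamma^+$ have any length, and let $\theta_j=\pi_{a_{j+1}\dots a_k}[\theta]$. Then $\pi_y[\theta]\to\Diamond_c\theta$ follows from the instances
$$\Diamond_{a_1}\theta_1\to\Diamond_c\theta_1,\qquad\Diamond_{ca_j}\theta_j\to\Diamond_c\theta_j\quad(2\le j\le k),$$
which have empty context. They yield $\Diamond_c\theta_j$ for $j=1,\dots,k$ in turn, because $\theta_{j-1}$ implies $\Diamond_{a_j}\theta_j$.

Now let $x$ satisfy $\Diamond_wp$ and all instances used below. By (a), $x\models\pi_w$. Consider a step of the derivation from $y\ell z$ to $yrz$, and suppose that $x$ satisfies $\pi_{y\ell z}$ but not $\pi_{yrz}$. Then $x\models\pi_y[\delta]$ for the anchored formula $\delta=\pi_{\ell z}\wedge\neg\pi_{rz}$.

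Put $e=\varepsilon$ if $y$ is empty, and $e=c$ otherwise. Using (b) in the second case, we find an $e$-successor $x'$ of $x$ that satisfies $\delta$. The instance $\Box_e(\Diamond_\ell\pi_z\to\Diamond_r\pi_z)$ gives $x'\models\Diamond_r\pi_z$. Then (a) gives $x'\models\pi_{rz}$, contradicting $\delta$.

By induction along the derivation, $x$ satisfies $\pi_h$ and hence $\Diamond_hp$. The instances used depend only on the derivation. Its words have length at most $|w|+2m$, so their total size is polynomial. ∎

**Proof of Lemma 4.2.** Let $v\in\Gamma^+$. A closed set $R$ is a $v$-successor of a closed set $Q$ exactly when $vR\subseteq Q$. It is a $v$-successor of $x$ exactly when $vR\subseteq P$. Necessity is immediate. For sufficiency, use as intermediate worlds the quotients of $Q$, or of $P$, by the nonempty proper prefixes of $v$.

It follows that closed sets satisfy the rules in $T$, and so does $x$ if $P$ is closed. The shortcut rules hold at these worlds because every closed set is a $c$-successor. The world $o$ has no edge with a label in $\Delta$. This proves (1).

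For (2), note that $\{\varepsilon\}$ is closed. A red $sw$-path leads from $o$ to $\{\varepsilon\}$, and a $g$-edge leads on to the root of $A$. The only word of $L_n$ that could be followed from $\bar o$ is $\bar s\bar hg$. Such a path passes through a set $R$ with $hR\subseteq P$. Then $\varepsilon\notin R$, so the path ends at the root of $B$. ∎

**Proof of Lemma 4.3.** Let $az=u_j$ with $j\le k$, and let $z$ rewrite to $z'$ in one step. The step from $u_j$ to $az'$ does not replace a prefix. By (T1), $j\neq k$ and $az'=u_{j+1}\in P_k$. So $a^{-1}P_k$ is closed. Consequently $v^{-1}P_k$ is closed for all $v\in\Gamma^+$.

We use the following observation repeatedly. If a formula distinguishes two worlds that agree on all variables, then so does one of its outermost modal subformulas. We may write that subformula as $\Diamond_K\theta$, since negations do not affect traces. By Lemmas 4.2 and 3.3, the two copies of a closed set satisfy the same formulas, so we need not mention their colour.

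*Claim.* If $Q$ and $Q'=Q\setminus\{z\}$ are closed, then every formula distinguishing them has a leaf with trace $zg\sigma$.

We use induction on modal depth. Let $\Diamond_K\theta$ distinguish $Q$ from $Q'$. If $K=\{g\}$, then $z=\varepsilon$ and $\theta$ distinguishes $A$ from $B$, which gives the required leaf.

Otherwise, Lemma 3.3(1) applies. The sets $Q$ and $Q'$ have the same $c$-successors and no $s$-successors, so the trace of $K$ is a word $v\in\Gamma^+$. Every $v$-successor of $Q'$ is one of $Q$. Hence $\theta$ holds at some closed $R$ with $vR\subseteq Q$, and at no $v$-successor of $Q'$. In particular, $\theta$ fails at the closed set $R'=R\cap v^{-1}Q'$. Thus $R'\ne R$, which forces $z=vz'$ and $R'=R\setminus\{z'\}$ for some $z'$. By induction, $\theta$ has a leaf with trace $z'g\sigma$. This proves the claim.

Now take a formula distinguishing $o$ from $\bar o$. Only the operator $\hat s$ has successors there. So the argument of some outermost $\hat s$-operator distinguishes $x$ from $\bar x$, and so does an outermost subformula $\Diamond_K\theta$ of that argument.

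The $K$-successors of $x$ and $\bar x$ must differ by more than colour. Therefore $K=K_{\ell\to r}$ for a rule that fails at $x$, and this rule belongs to $T$. Moreover, $\theta$ holds at some closed $R$ with $\ell R\subseteq P_k$, and at no $r$-successor of $x$. So $\theta$ fails at the closed set $R'=R\cap r^{-1}P_k$.

Each $z\in R\setminus R'$ satisfies $\ell z\in P_k$ and $rz\notin P_k$. By (T1), this means $rz=u_{k+1}$. Since $R\ne R'$, there is exactly one such $z$. By the claim, $\theta$ has a leaf with trace $zg\sigma$. In the whole formula, this leaf has trace $s\,r\,z\,g\,\sigma=s\,u_{k+1}\,g\,\sigma$. ∎

### A.3 Proofs of Results in Section 5

**Proof of Lemma 5.1.** Suppose that a frame satisfying $C$ has a $w$-path starting at $x$. Add a world $o$ with an $s$-edge to $x$, and form a double in which $p$ holds everywhere. Then $\Diamond_Lp$ holds at the red copy of $o$ and fails at the green one. By Lemma 3.3, $\Box_L$ is not expressible.

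Conversely, suppose that $\Box_L$ is not expressible, and let $n=|w|$. By Lemma 3.2, $\Diamond_wp$ is consistent with every finite set of $\{n\}$-instances. So some world $\Phi_0$ of the canonical model of classical modal logic over $\Delta$ contains $\Diamond_wp$ and all these instances. We use two standard properties of this model [BRV01]. A formula holds at a world exactly when it belongs to it. Also, $\Psi$ is a $v$-successor of $\Phi$ exactly when $\Diamond_v\theta\in\Phi$ for all $\theta\in\Psi$.

Let $\rho_d=\bigvee_{z\in\Delta^d}\Diamond_zp$. Define a frame on the pairs $(j,\Phi)$ such that $0\le j\le n$, the world $\Phi$ is reachable from $\Phi_0$ in exactly $j$ steps, and $\rho_{n-j}\in\Phi$. There is an $a$-edge from $(j,\Phi)$ to $(j+1,\Psi)$ whenever there is one from $\Phi$ to $\Psi$. This frame contains a $w$-path.

Let $u\to V$ be a rule, and let a $u$-path lead from $(j,\Phi)$ to $(j+|u|,\Psi)$. Suppose that $\Psi$ is not a $V$-successor of $\Phi$. For each $v\in V$, choose $\theta_v\in\Psi$ with $\Diamond_v\theta_v\notin\Phi$, and put
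$$\theta=\rho_{n-j-|u|}\wedge\bigwedge_{v\in V}\theta_v.$$
Take as context the label of a path of length $j$ from $\Phi_0$ to $\Phi$. This gives an $\{n\}$-instance that fails at $\Phi_0$, a contradiction.

So there is a $v$-path from $\Phi$ to $\Psi$ with $v\in V$. Since $|v|=|u|$, it is part of a path of length $n$ from $\Phi_0$ to a $p$-world. It therefore lifts to our frame. ∎

**Proof of Lemma 5.2.** We describe the source problem and the rules, and then prove both directions of the reduction.

*The source problem.* A *column system* consists of a finite set of tiles, sets of *bottom* and *top* tiles, and a *vertical* and a *horizontal* relation. A *column* of height $N$ is a sequence $\gamma[0],\dots,\gamma[N-1]$ that starts with a bottom tile, ends with a top tile, and has consecutive tiles in the vertical relation. We write $\gamma\prec\gamma'$ if $(\gamma[i],\gamma'[i])$ is in the horizontal relation for all $i$.

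Let $N_0=1$ and $N_{j+1}=2^{N_j}$. We are given a column system $S$, a bottom tile $d_0$, and $k\ge1$ in unary. The question is whether there is an infinite chain $\gamma_0\prec\gamma_1\prec\cdots$ of columns of height $N_k$ with $\gamma_0[0]=d_0$. By the usual encoding of configurations with tiles [vEB97], this can express that a deterministic machine runs forever within the corresponding space bound. The problem is therefore TOWER-hard.

We also use a fixed *counter system*. Its columns of height $N$ correspond bijectively to the numbers below $2^N$, and $\prec$ is the successor relation modulo $2^N$. The tile at position $i$ records bit $i$ and three flags:

- whether all lower bits are 1;
- whether all bits from $i$ upwards are 0;
- whether all bits from $i$ upwards are 1.

The bottom, top and vertical conditions force the flags to be correct. The horizontal relation flips the bit exactly when the first flag is set. The number $0$ is characterized by its bottom tile $d_*$, which does not depend on $N$. Call a bottom tile *final* if its third flag is set. This characterizes $2^N-1$. No tile of $S$ counts as final.

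*Cells and letters.* The positions of $w$, called *cells*, are the nodes of a complete binary tree of height $k+1$, listed in in-order. The *block* of a cell is the interval formed by its subtree. The *near* child of an inner cell is the child on the side of its parent, and the other child is the *far* one. At the root, the right child is near. If $Y$ has inner children $Y_1,Y_2$, then its block has the layout
$$[\text{far}]\quad Y_1\quad[\text{near}]\quad Y\quad[\text{near}]\quad Y_2\quad[\text{far}].$$

A non-root cell of height $j$ will store a column of height $N_j$. This column belongs to $S$ if $j=k$, and to the counter system otherwise. So the children of a non-root inner cell store positions in that cell's column.

Each letter names its cell and carries the following data.

- A non-root cell has one tile of its system. At a leaf, this tile must be both a bottom and a top tile.
- An inner cell has a *phase* in $\{=,+,?\}$, and is *locked* or *unlocked*.

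A *word on an interval* lists one letter for each of its cells, in order. A word on the block of a non-root cell $Y$ is *fresh with tile $d$* if $Y$ carries the bottom tile $d$, all lower cells carry $d_*$, and all inner cells are unlocked and in phase $=$. The word $w$ consists of the root, unlocked and in phase $=$, between two fresh words with tile $d_0$.

Let $Y$ be an inner cell in phase $=$ whose near child has a fresh block with tile $d$. We call $Y$ *finished* if $d$ is final, and *ready* otherwise. To *advance* a ready cell means to:

- set its phase to $+$;
- replace its tile, if it has one, by any vertical successor;
- write any fresh word on the block of its near child.

An inner cell has a *mismatch* in two cases. Either its phase is $=$ and the tiles of its children differ, or its phase is $+$ and the pair (far child's tile, near child's tile) is not in the horizontal relation.

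*The rules.* Let $Y$ be an inner cell with children $Y_1,Y_2$. Each item below stands for all rules $u\to V$ in which $u$ is a word on the given interval meeting the condition, and $V$ is the set of permitted results. Data not mentioned stay unchanged.

1. **Advance**, on $Y$ and the block of its near child. If $Y$ is ready and unlocked, advance it.
2. **Copy**, on $Y$ and the block of its far child. If $Y$ has phase $+$, set the phase to $=$ and write any fresh word on that block.
3. **End**, on $Y$ and the block of its near child. If $Y$ is finished and its tile is not a top tile, then $V=\emptyset$.
4. **Challenge**, on the interval from $Y_1$ to $Y_2$, when $Y$ has a mismatch. If $Y_1,Y_2$ are leaves, then $V=\emptyset$. Otherwise, set the phase of $Y$ to $?$ and lock $Y_1,Y_2$.
5. **Compare**, on the interval from $Y_1$ to $Y_2$, when these are inner cells and $Y$ has phase $?$. If both are ready, advance both. If both are finished, then $V=\emptyset$.

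There are $2^{k+2}-1$ cells, so the rules can be listed in elementary time.

*From a frame to a chain.* Fix a frame that satisfies the rules and contains a $w$-path. To *apply* a rule to a path is to replace the subpath on the rule's interval by one with the same ends and with label in $V$. The rest of the path, including its worlds, is unchanged. A rule with $V=\emptyset$ can never be applicable.

Call a path on the block of an inner cell *tidy* if the cell has phase $=$ or $+$ and the blocks of both children are fresh. We prove two statements by induction on the height $j$ of $Y$.

**(A)** If $Y$ is not the root, each path on its block that is fresh with tile $d$ can be assigned a *value*. This is a column $\gamma$ of height $N_j$ with $\gamma[0]=d$. If $Y$ is inner, then for each $i<N_j$ there is moreover a tidy path with the same ends in which $Y$ has phase $=$ and tile $\gamma[i]$, and the subpath of the far child has value $i$.

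**(B)** If $Y$ is inner, then on every tidy path on its block the values of the children's subpaths satisfy $\gamma_{\rm far}=\gamma_{\rm near}$ in phase $=$, and $\gamma_{\rm far}\prec\gamma_{\rm near}$ in phase $+$.

At a leaf, the value is the tile. Let $Y$ be inner, and fix the value assignments for its children.

We first prove (B). If the children are leaves, a failure of (B) is a mismatch, which Challenge excludes. Otherwise, suppose that the two values violate the required relation at position $i$. Replace the subpaths of $Y_1$ and $Y_2$ by those that (A) provides for $i$. Now $Y$ has a mismatch, and we apply Challenge. This leaves the subpaths of the far children of $Y_1,Y_2$ untouched. We arrive at the following situation:

$(\dagger_i)$ The cell $Y$ has phase $?$. The subpaths of $Y_1$ and $Y_2$ are tidy and in phase $=$, and their far children both have value $i$.

By (B) for $Y_1,Y_2$, their near children also have value $i$. If $i<N_{j-1}-1$, then $Y_1,Y_2$ are both ready, and we apply Compare. The far subpaths are unchanged, so by (B) the new near subpaths have value $i+1$. Next we apply Copy at $Y_1$ and at $Y_2$. Now the near subpaths are unchanged, so by (B) the new far subpaths have value $i+1$. This establishes $(\dagger_{i+1})$. Eventually $i=N_{j-1}-1$, and $Y_1,Y_2$ are both finished. Compare excludes this, so (B) holds for $Y$.

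For (A), start from a fresh path. Both children have bottom tile $d_*$, and hence value $0$. Apply Advance and then Copy, $N_j-1$ times. By (B), each round raises both values by one. The cell $Y$ stays unlocked, so each round is possible. The successive tiles of $Y$ start with $d$ and follow the vertical relation. At the end $Y$ is finished, so End forces its tile to be a top tile. We fix one such sequence of applications and take the resulting column as the value.

Finally, start from the $w$-path and apply Advance and Copy at the root forever. This is possible because no tile of $S$ is final. By (B), the successive values of the far child form the required infinite chain.

*From a chain to a frame.* Suppose that an infinite chain exists, with first column $\gamma_0$. A *state* consists of a word on all cells together with the following hidden values. Each hidden value has an interval as its *scope*.

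- Each non-root cell $Y$ has a column $\gamma_Y$ of the appropriate system and height. For children of the root, we allow only columns that begin an infinite chain. The scope is the block of $Y$ together with the parent of $Y$.
- Each cell $Y$ of height at least 2 has a value $\alpha_Y$. It is either $\bot$ or a pair of distinct numbers, one for each child. The scope is the interval from $Y_1$ to $Y_2$.

For a non-root inner cell $Y$, let $\mathrm{pos}(Y)$ be the number given by the hidden column of its near child. For a leaf, let $\mathrm{pos}(Y)=0$. A state is *honest* if every cell $Y$ meets the following conditions.

- **(H1)** If $Y$ is not the root, its tile is $\gamma_Y[\mathrm{pos}(Y)]$.
- **(H2)** If $Y$ has phase $=$, the columns of its children are equal. If it has phase $+$, they satisfy $\gamma_{\rm far}\prec\gamma_{\rm near}$.
- **(H3)** $Y$ has phase $?$ exactly when it has height at least 2 and $\alpha_Y\ne\bot$.
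- **(H4)** If $Y$ is inner and has a parent $Z$, then it is locked exactly when $\alpha_Z\neq\bot$. In that case, $\mathrm{pos}(Y)$ is its component of $\alpha_Z$.

The conditions at $Y$ mention only the letter of $Y$ and hidden values whose scope contains $Y$.

In an honest state, if the block of $Y$ is fresh with tile $d$, then $\mathrm{pos}(Y)=0$ and $\gamma_Y[0]=d$. This follows from (H1) by induction on the height, because $d_*$ characterizes $0$. So a ready non-root cell of height $j$ has position below $N_j-1$, and a finished one has position $N_j-1$.

*Claim.* If the left side of a rule $u\to V$ occurs in an honest state, then it can be replaced by a word of $V$ so that the state stays honest. Only hidden values whose scope lies within the rule's interval need to change.

To *reset* a cell $X$ to a column $\gamma$, write the fresh word with tile $\gamma[0]$ on its block. Then set $\gamma_X=\gamma$, set all columns below $X$ to $0$, and set $\alpha_Z=\bot$ for all $Z$ of height at least 2 in the block. If the parent of $X$ does not have phase $?$, this establishes all conditions within the block. We now go through the rules.

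- For Advance at a non-root cell, reset the near child to the next number and update the tile according to (H1). As $Y$ is unlocked, (H4) is unaffected. At the root, reset the near child to a successor column that begins an infinite chain.
- For Copy, reset the far child to the column of the near child.
- End is never applicable, by (H1).
- For Challenge, (H1) and (H2) show that a mismatch implies $\mathrm{pos}(Y_1)\ne\mathrm{pos}(Y_2)$. So the children are not leaves. We make the prescribed changes and store their positions in $\alpha_Y$.
- For Compare, the positions of $Y_1,Y_2$ differ by (H3) and (H4), so they are not both finished. If both are ready, advance them as above and add one to both components of $\alpha_Y$.

Conditions at cells outside the interval mention nothing that has changed. This proves the claim.

A *cut* is a gap between adjacent cells or one of the two ends of the word. It is *inside* a scope if the scope contains cells on both sides of it. The *view* of a state at a cut consists of the cut and those hidden values whose scope it is inside. The worlds of our frame are the views of honest states. For each honest state and each cell, there is an edge from the view on the left of the cell to the view on its right, labelled with the cell's letter.

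Every path from the first cut to the last consists of the views and letters of a single honest state. To see this, choose for each edge an honest state that produces it. States chosen for adjacent cells of a scope agree on its hidden value, because they share a view. So all states chosen for cells of that scope agree on this value. Combine these common values with the label of the path. The resulting state has the given views. It is honest because the conditions at each cell hold in the state chosen for that cell.

Now let a path be labelled with the left side of a rule. Extend it to the first and last cuts, using states that produce its first and last edges. Apply the claim to the resulting honest state. The views at the two ends of the rule's interval do not change, since these cuts are inside no scope contained in the interval. We obtain a path with the same ends and with label in $V$. Hence the frame satisfies all rules.

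Finally, $w$ is the word of an honest state: reset both children of the root to $\gamma_0$, and set $\alpha_{\rm root}=\bot$. So the frame contains a $w$-path. ∎

**Proof of Lemma 5.3.** Let $\psi$ define $\Box_L$. We may delete all operators $\Box_{\{\varepsilon\}}$. For each occurrence of a subformula $\Box_K\theta$, add the word length of $K$ to the word lengths of the operators above it. Replace by $\top$ the outermost occurrences for which this sum exceeds $d$.

The result $\psi'$ has at most $d$ nested operators, and it agrees with $\psi$ at the root of every tree of height at most $d$. Both $\psi'$ and $\Box_Lp$ keep their truth values when a pointed model is unravelled and cut off at height $d$. Hence $\psi'\equiv\Box_Lp$. ∎

### A.4 Proofs of the Main Results

**Proof of Theorem 2.1.** Take $\mathcal K$ and $L_n$ from Section 4.1. The set $\mathcal K$ does not depend on $n$, and its languages have at most three words. By Lemma 3.4, we may argue before coding into $\{1,2\}$. Let $A_0$ and $B_0$ be single worlds without edges, where $p$ holds in $A_0$ only.

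Suppose that $U$ does not halt on $n$, and let $P$ be the set of words derivable from $w_n$. It is closed and does not contain $h$. By Lemma 4.2, $G(P)$ satisfies $C$, and $\Diamond_{L_n}p$ distinguishes $o$ from $\bar o$ in $M(P,A_0,B_0)$. By Lemma 3.3, no $\mathsf{ML}^{\mathcal K}$-formula does. This proves (1).

Suppose that $U$ halts after $t$ steps. We have $\mathrm{size}(L_n)\le2^{O(|w_n|)}\le(n+2)^{O(1)}$. Lemmas 4.1 and 3.2, together with (T3), give a definition of $\Box_{L(w,\{h\},D)}$ of size $(n+t+2)^{O(1)}$. Substituting $\Box_{\{g\}}p$ for $p$ gives a definition of $\Box_{L_n}$. Nesting it $i$ times gives the upper bound.

For the lower bound, dualizing preserves the number of leaves, so it suffices to consider $\psi\equiv\Diamond_{L_n}^ip$. Let $u_0,\dots,u_m$ be the derivation of $h$. Its words are distinct by (T1). Choose any sequence $k_1,\dots,k_i$ of indices of steps that replace a prefix. For $j=1,\dots,i$, let $A_j$ and $B_j$ be the model $M(P_{k_j},A_{j-1},B_{j-1})$, pointed at $o$ and at $\bar o$ respectively.

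By Lemma 4.2 and induction, $\psi$ distinguishes $A_i$ from $B_i$. Every formula distinguishing $A_0$ from $B_0$ has a leaf with trace $\varepsilon$. Applying Lemma 4.3 $i$ times shows that $\psi$ has a leaf with trace
$$s\,u_{k_i+1}\,g\ \cdots\ s\,u_{k_1+1}\,g.$$
By (T3), there are at least $t^i$ choices of the sequence. They give distinct traces because $s,g\notin\Gamma$. Each leaf has at most one trace, so $\psi$ has at least $t^i$ leaves. ∎

**Proof of Corollary 2.2.** Apply Theorem 2.1 to a machine with a $\Sigma^0_1$-complete halting set. This gives hardness. For membership, enumerate candidate definitions and test each for equivalence after translating it into classical modal logic.

For (2), there is a halting input $n$ with running time $t\ge f(\mathrm{size}(L_n))$, since otherwise the halting set would be decidable. Take $L=L_n$. ∎

**Proof of Proposition 2.3.** Suppose that $\Box_L$ is not expressible in $\mathsf{ML}^{\mathcal K_d}$. The formulas of this logic, and $\Box_Lp$, have classical equivalents. By compactness, there are two pointed models that agree on $\mathsf{ML}^{\mathcal K_d}$ but not on $\Box_Lp$. Let $M$ be their disjoint union.

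Form $M'$ by adding $p$-worlds $z_1,\dots,z_d$. Add edges with all labels from every old or new world to $z_1$, from $z_j$ to $z_{j+1}$ for $j<d$, and from $z_d$ to every world.

In $M'$, every word longer than $d$ connects any two worlds. A word of length $m\le d$ leads from an old world exactly to its successors in $M$ and to $z_1,\dots,z_m$. So on old worlds, $\Box_K\theta$ has a constant value if $K\notin\mathcal K_d$. Otherwise it is the conjunction of a constant with the statement that $\theta$ holds at all old $K$-successors.

By induction, each $\mathsf{ML}^{\mathcal K}$-formula evaluated at the old worlds of $M'$ agrees with some $\mathsf{ML}^{\mathcal K_d}$-formula evaluated in $M$. Hence the two roots agree on $\mathsf{ML}^{\mathcal K}$ in $M'$. They still disagree on $\Box_Lp$, so $\Box_L$ is not expressible in $\mathsf{ML}^{\mathcal K}$. ∎

**Proof of Theorem 2.4.** Lemmas 5.2, 5.1 and 3.4 give an elementary reduction from a TOWER-hard problem to inexpressibility of a single operator. Since TOWER is closed under complement, hardness follows.

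For the upper bound, consider each $L\in\mathcal L$ separately, and let $d$ be its word length. By Lemma 5.3, we need only consider formulas in $p$ with at most $d$ nested operators. Taking disjunctive normal forms at each level bounds their size, up to equivalence, by a tower of $O(d+1)$ exponentials in $|\mathcal K|$. We enumerate all formulas up to that size and test each for equivalence with $\Box_Lp$. Each test takes time elementary in the size of the formula and the input, so the problem is in TOWER.

If smallest definitions had elementary size, the same enumeration would run in elementary time. This contradicts hardness. ∎
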